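# How Small Can a Belted Generator Be? Optimal Network Sizes for Generative Distributional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Li and Xue (2026) show that the network prescribed for Belted Engression is asymptotically smaller than the one prescribed for Engression. Both sizes are only sufficient, and we ask which sizes are necessary. For laws generated by $\beta$-Hölder maps from $k$ covariates and $q$ latent variables to $\mathbb R^r$, existing analyses spend $\epsilon^{-(k+q)/\beta}$ parameters to reach excess energy risk $\epsilon$. We prove that this class has metric entropy $\epsilon^{-\alpha+o(1)}$. Here $\alpha=k/\beta$ if $\beta\le k$, and otherwise $\alpha=(k+\bar q)/(\beta+\bar q)$ with $\bar q=\min\{q,\beta(k+r)-k\}$. ReLU generators of polylogarithmic depth need this many parameters, whatever their weights and noise inputs. We attain the bound for scalar responses in every regime, and by fully connected networks for every $r$ when $\alpha\ge2$. We prove the corresponding results for belted laws. The prescribed generator sizes are therefore polynomially too large, and we obtain an exact criterion for when the belt lowers the exponent.

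*Keywords:* Energy Distance; Generative Model; Lower Bounds; Metric Entropy; Sufficient Dimension Reduction.

## 1 Introduction

Distributional regression estimates the whole conditional law of a response $Y\in\mathbb R^r$ given covariates $X\in[0,1]^p$. Engression (Shen and Meinshausen, 2025) represents this law by a network $g(X,\eta)$ that receives noise $\eta\in[0,1]^q$ and is trained with the energy score. Belted Engression (Tan, Li and Xue, 2026) uses the factorized form $h(s(X),\eta)$, in which the belt $s$ has $d<p$ outputs.

One of the main arguments for the belt is economy. Let $g$, $s$ and $h$ have Hölder smoothness $\beta_g$, $\beta_s$ and $\beta_h$. In terms of the excess risk $\epsilon$ that they guarantee, the architectures in Theorem 3 of Tan, Li and Xue have sizes
$$
\epsilon^{-(p+q)/\beta_g}\qquad\text{and}\qquad\epsilon^{-p/\beta_s}+\epsilon^{-(d+q)/\beta_h},\tag{1}
$$
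up to logarithms, when the simulation budget is large. For $\beta_g=\beta_s\wedge\beta_h$, the second is always polynomially smaller.

These counts come from approximating the generator as a function. Huang, Xu and Zhu (2026) and Chen, Guo and Shen (2026) take the same route. Smaller bias bounds are available for Lipschitz distribution functions (Chai, Fan and Gu, 2026) and for other kernels (Martino et al., 2026), but they too pass through a distance between maps. Kunkel, Trabs and Gneiting (2026) prove sample-size lower bounds under smoothness of the conditional law itself. To our knowledge, no necessary network size is known for the classes behind (1). Many generators induce the same law, so lower bounds for function approximation do not supply one.

*How many parameters are needed to generate a smooth conditional law, and when does a belt reduce that number?*

Our contributions are the following.

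- **The exact entropy exponent.** Theorem 1 gives the metric entropy exponent of the belted and unbelted classes for all dimensions and smoothness indices. Latent variables cost nothing when $\beta\le k$. Otherwise their cost stops growing at $q=\beta(k+r)-k$.

- **A lower bound for all ReLU generators.** Theorem 2 allows arbitrary real weights, arbitrary wiring, and any number of noise inputs at any layers.

- **Matching architectures.** Theorem 3 attains the bound with one noise input. It covers scalar responses in all regimes, and all response dimensions when the exponent is at least 2.

- **When the belt saves parameters.** The two optimal exponents coincide exactly when $\beta_s\le\beta_h\wedge p$ (Corollary 1). The smaller networks also improve the convergence rates of Tan, Li and Xue (Corollary 2).

Section 2 fixes notation, Section 3 describes the constructions, and Section 4 states the theorems. Section 5 records what remains open. The Supplementary Materials contain the proofs.

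## 2 Preliminaries

**The generator classes.** Fix $B\ge1$. The Hölder ball $\mathcal H^\beta$ consists of the functions on a unit cube whose derivatives of order less than $\beta$ are bounded by $B$, the highest of them being Hölder with the remaining exponent and constant $B$. We apply this definition coordinatewise to maps. Let $\eta\sim\mathrm{Unif}([0,1]^q)$, with $q\ge1$.

The *unbelted class* consists of the conditional laws of $g(x,\eta)$ with $g\in\mathcal H^{\beta_g}$. The *belted class* consists of those of $h(s(x),\eta)$, where $s:[0,1]^p\to[0,1]^d$ is in $\mathcal H^{\beta_s}$, and $h\in\mathcal H^{\beta_h}$ is $B$-Lipschitz in its first argument. These are the smoothness assumptions of Tan, Li and Xue, with a common radius.

**The energy distance.** On signed measures with bounded support and total mass zero,
$$
\|\mu\|_e^2=-\iint\|y-y'\|\,d\mu(y)\,d\mu(y')=c_r\int|\hat\mu(\zeta)|^2\,\|\zeta\|^{-r-1}d\zeta\tag{2}
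$$
defines a Hilbert norm (Székely and Rizzo, 2013). For $r=1$, $\|\mu\|_e^2=2\int\mu((-\infty,y])^2dy$. The definition and Jensen's inequality give
$$
\|\mu\|_e\le(\operatorname{diam}\operatorname{supp}\mu)^{1/2}|\mu|(\mathbb R^r),\qquad\|\mathrm{Law}(Y)-\mathrm{Law}(Y')\|_e^2\le2\,\mathbb E\|Y-Y'\|.\tag{3}
$$

The *error* of a conditional law $Q$ for a target $P$ under a design $P_X$ is $\int\|Q_x-P_x\|_e^2\,dP_X(x)$. It equals twice the excess energy risk. A family is *$\epsilon$-accurate* for a class if, for every target in the class and every design, some member has error at most $\epsilon$. Let $H(\epsilon)$ be the logarithm of the smallest cardinality of such a family.

**Neural network generators.** An architecture is a fixed feed-forward wiring of ReLU units with affine outputs. Its size $S$ is its number of weights and biases, and $D$ denotes its depth. Its inputs are $x$ and i.i.d. noise variables, whose number need not be $q$. As in Tan, Li and Xue, outputs are bounded by a constant.

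**Conventions.** Constants may depend on the dimensions, the smoothness indices, the fixed bounds, and an arbitrarily small $\gamma>0$. The symbols $\widetilde O$ and $\widetilde\Omega$ hide powers of $\log(1/\epsilon)$. We take $\epsilon$ to be a small power of two. It suffices to reach error $\widetilde O(\epsilon)$, since $\epsilon$ can then be rescaled. Put
$$
\alpha(k,\beta)=\begin{cases}k/\beta,&\beta\le k,\\[1mm]\dfrac{k+\bar q}{\beta+\bar q},&\beta>k,\end{cases}\qquad\bar q=q\wedge q^*,\qquad q^*=\beta(k+r)-k.
$$

## 3 Methodology

Consider $P_z=\mathrm{Law}\,g(z,\eta)$ with $z\in[0,1]^k$ and $g\in\mathcal H^\beta$. We view $g(\cdot,\eta)$ as a random function of $z$. Both constructions store many draws of this function coarsely and a few draws accurately.

### 3.1 A Multilevel Description of the Conditional Law

Let $\Pi_lf$ be the piecewise Taylor polynomial of $f$, of degree less than $\beta$, on the dyadic cubes of side $2^{-l}$. Choose $l_1$ with $2^{-l_1\beta}\asymp\epsilon$. Set $l_0=0$ if $\beta\le k$, and otherwise choose $l_0$ with $2^{-l_0(\beta+\bar q)}\asymp\epsilon$. For $l_0<l\le l_1$, put $f^{(l)}=\Pi_l\{g(\cdot,\eta)\}$. Define $f^{(l_0)}$ as follows.

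**(a)** If $\beta\le k$, let $f^{(l_0)}=0$.

**(b)** If $\beta>k$ and $q\le q^*$, let $f^{(l_0)}=g_0(\cdot,\eta)$. Here $g_0$ is $\Pi_{l_0}g$, taken in all $k+q$ variables, with coefficients rounded to precision $\epsilon$.

**(c)** If $\beta>k$ and $q>q^*$, let $f^{(l_0)}=\Pi_{l_0}\{g(\cdot,\eta)\}+2^{-l_0\beta}\xi$. Here $\xi$ is independent noise with a smooth compactly supported density.

Call $P_z^0=\mathrm{Law}\,f^{(l_0)}(z)$ the *base law*. Independently at each level, draw $K_l=\lceil2^{-l\beta}/\epsilon\rceil$ copies $(f_{lj},f'_{lj})$ of the pair $(f^{(l)},f^{(l-1)})$. Round their coefficients to precision $\epsilon$, and set
$$
\widetilde P_z=P_z^0+\sum_{l=l_0+1}^{l_1}\frac1{K_l}\sum_{j=1}^{K_l}\big(\delta_{f_{lj}(z)}-\delta_{f'_{lj}(z)}\big).\tag{4}
$$
Sampling a telescoping sum is familiar from the entropy of convex hulls (Carl, Kyrezi and Pajor, 1999) and from multilevel Monte Carlo (Giles, 2008).

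**Proposition 1.** *For every design, the draws can be fixed so that $\widetilde P$ has error $\widetilde O(\epsilon)$. They are described by $\widetilde O(\epsilon^{-\alpha(k,\beta)})$ bits. The base law is described, within total variation $O(\epsilon)$ for every $z$, by $O(\epsilon^{-\alpha(k,\beta)-\gamma})$ bits. Case (a) requires only that $g(\cdot,e)\in\mathcal H^\beta$ for every $e$.*

### 3.2 Generating a Scalar Response

The measure (4) is signed, so it cannot be sampled. For $r=1$, we invert its non-monotone distribution function by a randomly shifted binary search. Binary search on unsorted data is a device from monotonicity testing (Ergün et al., 2000).

Let $J$ be a power of two. Let $F:\mathbb Z\to[0,1]$ be nondecreasing, with $F(0)=0$ and $F(J)=1$. Let $\widehat F$ be any real function that agrees with $F$ outside $\{1,\dots,J-1\}$. Independently draw $U\sim\mathrm{Unif}(0,1)$ and $v$ uniform on $\{0,\dots,J-1\}$. Start from $(-v,2J-v]$ and bisect repeatedly, keeping the left half exactly when $U\le\widehat F(\text{midpoint})$. On reaching $(j-1,j]$, output $j$.

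**Proposition 2.** *The distribution function $G$ of the output satisfies*
$$
\sum_j\{G(j)-F(j)\}^2\le2\log_2(2J)\sum_j\{\widehat F(j)-F(j)\}^2.
$$

### 3.3 Generating a Multivariate Response

For general $r$ we avoid signed measures. Write $\epsilon=2^{-L}$. For $0\le l\le L$, now set
$$
\sigma_l=2^{-l},\qquad K_l=\sigma_l/\epsilon,\qquad\tau_l=\sqrt{\sigma_l\epsilon}.
$$
Let $\mathcal Q_0=\{\mathbb R^r\}$. For $l\ge1$, let $\mathcal Q_l$ be the dyadic partition of side $2^{-l}$, translated by a common shift that is uniform on $(\epsilon/2)\mathbb Z^r\cap[0,1)^r$.

Given empirical measures $\mu_l$ of $K_l$ points each, run the following chain. Start from a draw from $\mu_0$. At step $l=1,\dots,L$, let $Q\in\mathcal Q_l$ be the cell of the current point. With probability $1\wedge\{\mu_l(Q)/\mu_{l-1}(Q)\}$, jump to a draw from $\mu_l(\cdot\mid Q)$. Otherwise stop permanently. Output the final point.

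**Proposition 3.** *Let $Y_{lj}$, for $0\le l\le L$ and $j\le K_l$, be i.i.d. from a law $P$ on $[-B,B]^r$. Let $\|\widehat Y_{lj}-Y_{lj}\|\le\tau_l$, with all these points independent of the shift. Let $\bar\nu$ be the output law of the chain built on the $\widehat Y_{lj}$, averaged over the shift. Then $\mathbb E\|\bar\nu-P\|_e^2\le CL^2\epsilon$.*

## 4 Theoretical Properties

Define the unbelted and belted exponents
$$
\alpha_g=\alpha(p,\beta_g),\qquad\alpha_b=\frac p{\beta_s}\vee\alpha(d,\beta_h\vee1).
$$
In the theorems below, either class may be taken, and $\alpha$ denotes its exponent.

### 4.1 Metric Entropy and Necessary Network Sizes

**Theorem 1 (Entropy).** *For all dimensions and smoothness indices, and every $\gamma>0$,*
$$
H(\epsilon)=\widetilde\Omega(\epsilon^{-\alpha})\qquad\text{and}\qquad H(\epsilon)=O(\epsilon^{-\alpha-\gamma}).
$$
*The lower bound holds even if accuracy is required only under the uniform design.*

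The exponent for $\beta>k$ has a geometric explanation. A smooth generator can concentrate its mass on about $K=\sigma^{-q/\beta}$ surfaces. It can then displace each surface by $\pm\sigma$ on each of $\sigma^{-k/\beta}$ patches. This encodes $K\sigma^{-k/\beta}$ bits at squared distance $\sigma/K$. The count saturates at $\sigma^{-(k+r)}$, the number of cells of side $\sigma$ in the space of $(z,y)$, and this happens at $q=q^*$.

**Theorem 2 (Necessary size).** *Fix the law of the noise variables and the output bound. Suppose that the family of all ReLU generators of size at most $S$ and depth at most $D$ is $\epsilon$-accurate, even only under the uniform design. Then*
$$
SD=\widetilde\Omega(\epsilon^{-\alpha}).
$$

The networks of Tan, Li and Xue have polylogarithmic depth, and at such depths the theorem gives $S=\widetilde\Omega(\epsilon^{-\alpha})$. It covers both their Single and their Multiple noise-layer designs. For the belted class, it also applies to networks that have no belt.

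### 4.2 Matching Architectures

**Theorem 3 (Sufficient size).** *There are $\epsilon$-accurate architectures of depth $\widetilde O(1)$, with one uniform noise input, of the following sizes.*

1. *If $r=1$, a sparsely wired architecture of size $O(\epsilon^{-\alpha-\gamma})$, for every $\gamma>0$.*
2. *For every $r$, a fully connected architecture of size $\widetilde O(\epsilon^{-(\alpha\vee2)})$.*

*For the belted class, the architectures are belted with belt dimension $d$. In each case a finite set $\mathcal N_\epsilon$ of weight settings is already $\epsilon$-accurate, and $\log|\mathcal N_\epsilon|$ obeys the same bound as the size.*

Thus $\alpha$ is the optimal size exponent at polylogarithmic depth whenever $r=1$ or $\alpha\ge2$. For the belted class, $\alpha\ge2$ holds as soon as $p\ge2\beta_s$.

**Example 1.** Take $r=1$, $d=2$ and $q=100$, with $\beta_s$ large enough that the generator determines the exponent.

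| $\beta_h$ | 1 | 2 | 4 | 10 |
|---|---|---|---|---|
| Exponent in (1) | 102 | 51 | 25.5 | 10.2 |
| Optimal exponent | 2 | 1 | 6/7 | 15/19 |

**Remark 1 (Comparison with approximation theory).** For $r=1$, a conditional distribution function is an average of indicators $\mathbf 1\{f(z)\le y\}$. Petersen and Voigtlaender (2018) found the optimal network size for one such indicator, which corresponds to the exponent $k/\beta$. For $\beta<k$ and a fixed design, the entropy upper bound follows from Carl, Kyrezi and Pajor (1999). When $r=1$ and $q\ge q^*$, our exponent tends to $(k+1)/(k+2)$ as $\beta\to\infty$. This agrees with the entropy of the convex hull of half-space indicators (Makovoz, 1996; Siegel and Xu, 2024). None of these results produces a generator. Bailey and Telgarsky (2018) and Yang, Li and Wang (2022) study the size of unconditional generators, and already show that scalar noise suffices there.

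**Remark 2 (The response dimension).** The exponents in (1) do not involve $r$, but the optimal ones do. If $\beta>k$ and $q>\beta(k+1)-k$, then $\alpha(k,\beta)$ is strictly larger for $r\ge2$ than for $r=1$.

### 4.3 Comparison of Network Sizes and Convergence Rates

We always have $\alpha(k,\beta)<(k+q)/\beta$. For the comparison, we use the same calibration as Tan, Li and Xue.

**Corollary 1.** *If $\beta_g=\beta_s\wedge\beta_h$, then $\alpha_b\le\alpha_g$. Equality holds if and only if $\beta_s\le\beta_h\wedge p$.*

For example, let all three smoothness indices equal $\beta\le p/2$. Then both classes need $\epsilon^{-p/\beta}$ parameters up to logarithms, for every $d$, $q$ and $r$, and fully connected networks attain this size. This does not contradict Theorem 3 of Tan, Li and Xue, which concerns their prescribed architectures. It shows that, in this regime, the polynomial gap comes from an oversized baseline.

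**Corollary 2.** *Suppose that $r=1$ or $\alpha\ge2$. Given $n$ i.i.d. observations, take $\epsilon\asymp n^{-1/(1+\alpha)}$. Minimize the empirical energy objective over $\mathcal N_\epsilon$, using $m\ge n$ noise draws per observation. Then, uniformly over targets and designs, the expected excess risk is $O(n^{-1/(1+\alpha)+\gamma})$. The network has size $O(n^{\alpha/(1+\alpha)+\gamma})$.*

The large-budget guarantees of Tan, Li and Xue have the same form, with $\alpha$ replaced by the exponent in (1). Corollary 2 therefore gives a faster rate with a smaller network. The only exception is when the belt term $p/\beta_s$ already dominates (1), and then Theorem 2 shows that their size is optimal for their accuracy. We do not claim that these statistical rates are minimax.

## 5 Conclusion

Reproducing a conditional law takes fewer bits than reproducing its generator. We found the exact entropy exponent for the belted and unbelted classes. We also showed that it is the optimal network size exponent when $r=1$ or $\alpha\ge2$.

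Two questions remain open for $\alpha<2$. For $r\ge2$, our theorems place the size exponent only in $[\alpha,2]$, so they improve on (1) only where its exponent exceeds 2. For $r=1$, we do not know whether fully connected networks can match the sparse ones. Our results also say nothing about whether gradient training finds these networks.

## Supplementary Materials

### S.1 Proof of Proposition 1

In every case, $\|f^{(l)}-g(\cdot,\eta)\|_\infty\le C2^{-l\beta}$ for $l_0\le l\le l_1$. Before the draws are rounded, the mean of (4) is $\mathrm{Law}\,f^{(l_1)}(z)$. By (3), this is within $C\sqrt\epsilon$ of $P_z$. Each difference of point masses at level $l$ has squared norm at most $C2^{-l\beta}$. By independence, the variance of (4) is at most $\sum_lC2^{-l\beta}/K_l=\widetilde O(\epsilon)$. Integrate over the design, and fix draws that do no worse than the mean. Rounding moves each of $O(l_1)$ empirical measures by $O(\sqrt\epsilon)$, again by (3).

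The number of stored polynomial pieces is at most
$$
C\sum_{l=l_0+1}^{l_1}K_l2^{lk}\le\frac C\epsilon\sum_{l=l_0+1}^{l_1}2^{l(k-\beta)}.
$$
This is $\widetilde O(\epsilon^{-k/\beta})$ if $\beta\le k$. Otherwise it is $O(2^{l_0(k+\bar q)})=O(\epsilon^{-\alpha(k,\beta)})$. Each piece takes $O(\log(1/\epsilon))$ bits.

In case (a), the base law needs no description. In case (b), it is determined by the $2^{l_0(k+q)}$ pieces of $g_0$.

In case (c), put $\sigma=2^{-l_0\beta}$. For $z$ within one cube of side $2^{-l_0}$, the derivatives of order $j$ in $(z,y)$ of the base density are bounded by $C_j\sigma^{-r-j}$. Expand this density to a large fixed order on dyadic cubes of side comparable to $\sigma\epsilon^{\gamma'}$, where $\gamma'>0$. The uniform error is then at most $\epsilon$, and $O(\log(1/\epsilon))$ bits per coefficient suffice. Since $\sigma^{-(k+r)}=2^{l_0(k+q^*)}$, there are $O(\epsilon^{-\alpha(k,\beta)-(k+r)\gamma'})$ pieces. Take $\gamma'$ small. ∎

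### S.2 Proof of Proposition 2

Fix $v$, and let $G_v$ be the distribution function of the output given $v$. It equals $F$ outside $(-v,2J-v)$. Every integer $j$ inside this interval is the midpoint of exactly one node of the search tree. Let $\Delta_j$ be the maximum of $|\widehat F-F|$ over the midpoints of that node and its ancestors.

Suppose that $U\le F(j)-\Delta_j$. At any of these midpoints $a\ge j$, we have $U\le F(a)-\Delta_j\le\widehat F(a)$, so the search turns left. It therefore either turns left at some $a<j$, or reaches $j$ and turns left there. In both cases the output is at most $j$. Symmetrically, the output exceeds $j$ if $U>F(j)+\Delta_j$. Hence $|G_v(j)-F(j)|\le\Delta_j$, and
$$
\sum_j\{G_v(j)-F(j)\}^2\le\sum_{\text{nodes}}(\text{length})\cdot(\widehat F-F)^2(\text{midpoint}).
$$
A given integer is the midpoint of a node of length $2^i$ with probability at most $2^{1-i}$ over $v$. There are $\log_2(2J)$ lengths. Average over $v$ and apply Jensen's inequality. ∎

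### S.3 Proof of Proposition 3

Fix the shift until the last step. For any configuration of points, the law of the unstopped chain after step $l$ is $a_l\mu_l$. Here $0\le a_l\le1$ is constant on the cells of $\mathcal Q_l$, and is determined by the counts of samples $0,\dots,l$ in those cells. This follows by induction, because the mass that jumps inside $Q\in\mathcal Q_l$ is
$$
c_Q=a_{l-1}\{\mu_{l-1}(Q)\wedge\mu_l(Q)\}.
$$

*Step 1: moving one point.* We claim that moving one point of sample $l$ changes the output law by at most $C\sqrt{\sigma_l}/K_l$ in $\|\cdot\|_e$.

Only steps $l$ and $l+1$ change, and we couple the two chains. Consider step $l$ in an affected cell. The mass $c_Q$ changes by at most $1/K_l$, the moved point receives at most $1/K_l$, and the other points share the remainder equally. So, except with probability $C/K_l$, the chains agree after step $l$ and avoid the moved point. The same holds for the initial draw when $l=0$.

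At step $l+1$, suppose that the $\mu_l$-mass of a cell changes from $b$ to $b'$. The jump probability changes by at most $|b-b'|/(b\vee b')$, and the unstopped chain is in that cell with probability at most $b\vee b'$. This adds at most $2/K_l$ to the probability of disagreement.

From step $l$ onward, the chain stays in one cell of $\mathcal Q_l$ and uses only the points of that cell. The difference of the output laws is thus supported on at most two cells, has mass zero on each, and has total variation at most $C/K_l$. The claim follows from (3).

*Step 2: exact points.* Let $\nu$ be the output law built on the $Y_{lj}$. Step $l$ changes the law of the current position by
$$
\sum_{Q\in\mathcal Q_l}c_Q\{\mu_l(\cdot\mid Q)-\mu_{l-1}(\cdot\mid Q)\}.
$$
Given the counts in $\mathcal Q_l$, both conditional empirical measures have mean $P(\cdot\mid Q)$ whenever $c_Q>0$. Hence $\mathbb E\nu=\mathbb E\mu_0=P$. The Efron–Stein inequality, applied in an orthonormal basis, and Step 1 give
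$$
\mathbb E\|\nu-P\|_e^2\le C\sum_l\sigma_l/K_l\le CL\epsilon.
$$

*Step 3: approximate points.* Let $\hat\mu_l$ and $\hat\nu$ be built on the $\widehat Y_{lj}$. Let $\theta_l$ be the fraction of indices $j$ for which $Y_{lj}$ and $\widehat Y_{lj}$ lie in different cells of $\mathcal Q_{l+1}$. Move these points first. By Step 1, this costs at most $C\sum_l\sqrt{\sigma_l}\,\theta_l$.

Moving the remaining points changes no count used by the chain. It only displaces the output atoms, by at most $\tau_l$ at level $l$. At level $L$ this costs $O(\sqrt\epsilon)$ by (3). For $l<L$, the mass ending at points of sample $l$ in $Q\in\mathcal Q_{l+1}$ satisfies $s_Q\le|\hat\mu_l(Q)-\hat\mu_{l+1}(Q)|$. Thus
$$
\Big(\sum_Qs_Q^2\Big)^{1/2}\le\Delta_l+2\theta_l+2\theta_{l+1},\qquad\Delta_l^2=\sum_{Q\in\mathcal Q_{l+1}}\{\mu_l(Q)-\mu_{l+1}(Q)\}^2.
$$
The two samples are independent, so $\mathbb E\Delta_l^2\le3/K_l$.

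The inner product of $\delta_{\hat y}-\delta_y$ and $\delta_{\hat y'}-\delta_{y'}$ is a mixed second difference of the Euclidean norm. Its absolute value is always at most $2\tau_l$. When $\|y-y'\|\ge3\sigma_l$, it is at most $C\tau_l^2/\sigma_l=C\epsilon$. Each cell has $O(1)$ cells within distance $3\sigma_l$. So the displacement at level $l$ has squared norm at most $C\tau_l\sum_Qs_Q^2+C\epsilon$. As $\tau_l\le\sigma_l$,
$$
\|\hat\nu-\nu\|_e\le C\sum_{l\le L}\sqrt{\sigma_l}\,\theta_l+C\sum_{l<L}\sqrt{\sigma_l}\,\Delta_l+CL\sqrt\epsilon.
$$

For every realization of the points, the average of $\theta_l$ over the shift is at most $C\tau_l/\sigma_l$. The first sum therefore averages to $O(L\sqrt\epsilon)$. Average over the shift first, then square and take expectations. Step 2 and the bound $\sigma_l\mathbb E\Delta_l^2\le3\epsilon$ finish the proof. ∎

### S.4 Proof of Theorem 1

**Upper bound.** Decode a description from Proposition 1, and restore total mass one by adding a multiple of $\delta_0$. For each $z$, project in $\|\cdot\|_e$ onto the compact convex set of laws on $[-B,B]^r$. Projection does not increase the distance to $P_z$. This proves the unbelted bound.

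For the belted class, replace $s$ by a member $\bar s$ of a uniform $\epsilon$-net of the admissible belts. Piecewise Taylor approximation gives such a net of log-cardinality $\widetilde O(\epsilon^{-p/\beta_s})$. By (3) and the Lipschitz condition, the replacement has error $O(\epsilon)$. Now apply the preceding argument to $h$, with $k=d$, $\beta=\beta_h\vee1$, and the design $\mathrm{Law}\,\bar s(X)$. If $\beta_h<1$, case (a) applies.

**Lower bound: deterministic laws.** Let $u$ be the first unit vector of $\mathbb R^r$. The laws $\delta_{f(z)u}$ and $\delta_{f'(z)u}$ are at squared distance $2\|f-f'\|_1$. Disjoint bumps of width $\epsilon^{1/\beta}$ and height $c\epsilon$, with the Varshamov–Gilbert bound, give $\exp(c\epsilon^{-k/\beta})$ functions in $\mathcal H^\beta$ at mutual $L^1$ distance at least $c'\epsilon$. This yields the exponent $k/\beta$.

In the belted class, the choice $s=(f,0,\dots,0)$ and $h(z,e)=z_1u$ yields $p/\beta_s$. The choice $s(x)=(x_1,\dots,x_d)$ transfers the bounds with $k=d$ and $\beta=\beta_h\vee1$. It remains to prove the bound $\alpha(k,\beta)$ for $\beta>k$.

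**Lower bound for $\beta>k$.** Fix a large integer $M$, and put
$$
\sigma=2^{-M\beta},\qquad t=2^{-M-3},\qquad n_0=\lfloor\bar qM\rfloor,\qquad K=2^{n_0}.
$$

*Step 1: reading digits from the noise.* We use a Cantor-type construction in the spirit of Whitney (1935). Start from $[0,1]$. At level $l=1,\dots,M$, remove from each interval its middle part of relative length $(l+1)^{-2}$. The total length stays above $1/2$, and the level-$l$ intervals are at least $2^{-l}(M+1)^{-2}$ apart. So there is a smooth $\chi_l$ that equals 0 on the left children and 1 on the right children at level $l$, with $\|\chi_l^{(j)}\|_\infty\le C_j(M^22^l)^j$.

For $1\le i\le n_0$, let $l_i=\lceil i/\bar q\rceil$, and let $c_i\in\{1,\dots,q\}$ be congruent to $i$ modulo $q$. Since $\bar q\le q$, the pairs $(l_i,c_i)$ are distinct. Products of level-$M$ intervals form congruent boxes of side comparable to $2^{-M}$. On each box, the string $\iota=(\chi_{l_i}(e_{c_i}))_i\in\{0,1\}^{n_0}$ is constant. Every string occupies the same number of boxes, of total volume $w\asymp1/K$.

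*Step 2: the generators.* With all coefficients independent and uniform on $[-1,1]$, and $b_i\in\mathbb R^r$, set
$$
\psi_i(z)=2^{-l_i\beta}\Big[b_i+u\sum_{j=1}^k\big\{a_{ij}\sin(2^{l_i}z_j)+a'_{ij}\cos(2^{l_i}z_j)\big\}\Big],\qquad f_\iota=\sum_i\iota_i\psi_i.
$$
Fix nonzero smooth bumps $\phi$ and $\varphi$ with values in $[0,1]$, supported inside $(0,1)^k$ and $(0,1)^q$. For each dyadic cube $I\subset[0,1]^k$ of side $t$, let $\phi_I$ be $\phi$ rescaled to $I$. Let $\varphi_\iota$ be the sum of the copies of $\varphi$ rescaled to the boxes of $\iota$. There are $N=t^{-k}K$ pairs $(I,\iota)$. For $\omega\in\{-1,1\}^N$, define
$$
g_\omega(z,e)=\sum_i\chi_{l_i}(e_{c_i})\psi_i(z)+\sigma u\sum_{I,\iota}\omega_{I\iota}\,\phi_I(z)\varphi_\iota(e).
$$
Each term of the first sum has Hölder norm $O(M^{2\beta})$. The second sum has disjointly supported terms and Hölder norm $O(1)$. Dividing by $CM^{2\beta+1}$ therefore makes every $g_\omega$ admissible, and divides all squared distances by the same factor. We postpone this division.

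*Step 3: reduction to a Gram matrix.* For $z\in I$, the characteristic function of $g_\omega(z,\eta)$ at $\zeta/\sigma$ is a term free of $\omega$ plus $\mathrm iw\sum_\iota\omega_{I\iota}T_{I\iota}(z,\zeta)$, where
$$
T_{I\iota}(z,\zeta)=\exp\{\mathrm i\,\zeta\cdot f_\iota(z)/\sigma\}\int\sin\{\zeta_1\phi_I(z)\varphi(e)\}\,de.
$$
In $L^2([0,1]^k\times[1,2]^r)$, all these functions have the same squared norm $c_0t^k$, with $c_0>0$ fixed. Let $\Gamma$ be the real part of their Gram matrix, normalized to have unit diagonal. It is positive semidefinite and block diagonal in $I$. Restricting the integral in (2) to $\sigma^{-1}[1,2]^r$ shows that the laws indexed by $\omega$ and $\omega'$ are at squared distance at least
$$
c\,\sigma w^2t^k\,(\omega-\omega')^\top\Gamma(\omega-\omega').\tag{5}
$$

*Step 4: near orthogonality.* Let $\iota$ and $\iota'$ first differ at position $i$, and write $l=l_i$. On $I$, the quantity $2^lz_j$ ranges over an interval of length at most $1/8$. So one of $\sin(2^lz_j)$ and $\cos(2^lz_j)$ has derivative at least $2^{l-1}$ in absolute value throughout $I$. Call it $v_j(z_j)$, and let $a\in[-1,1]^k$ collect the coefficients of $v_1,\dots,v_k$ in $\psi_i$.

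Condition on all coefficients except $(b_i,a)$. Then
$$
\langle T_{I\iota},T_{I\iota'}\rangle=\int_{I\times[1,2]^r}A(z,\zeta)\exp\{\pm\mathrm i\,(b_i,a)\cdot\Phi(z,\zeta)\}\,dz\,d\zeta,
$$
where $|A|\le1$ does not depend on $(b_i,a)$, and
$$
\Phi(z,\zeta)=2^{(M-l)\beta}\big(\zeta,\ \zeta_1v_1(z_1),\dots,\zeta_1v_k(z_k)\big).
$$
The map $\Phi$ is injective, and its Jacobian is at least $c\,2^{(M-l)\beta(k+r)+lk}$ in absolute value. Change variables by $\Phi$, and apply Plancherel's theorem in $(b_i,a)$. This gives
$$
\mathbb E\,\Gamma_{I\iota,I\iota'}^2\le Ct^{-k}\,2^{-(M-l)\beta(k+r)-lk}\le C\,2^{-(M-l)q^*}.
$$
For given $\iota$ and $i$, there are $2^{n_0-i}\le C2^{(M-l)\bar q}$ such strings $\iota'$. Since $\bar q\le q^*$, summing over $i$ gives $\mathbb E\|\Gamma\|_F^2\le\Lambda N$ with $\Lambda=CM$. Fix coefficients for which $\|\Gamma\|_F^2\le\Lambda N$.

*Step 5: packing.* Form $\Gamma'$ by setting to zero the eigenvalues of $\Gamma$ that exceed $2\Lambda$. Then $0\preceq\Gamma'\preceq\Gamma$, $\operatorname{tr}\Gamma'\ge N/2$, and $\|\Gamma'\|\le2\Lambda$.

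For a vector $x$ with independent, centered, uniformly bounded entries, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$
\mathbb P\{|x^\top\Gamma'x-\mathbb Ex^\top\Gamma'x|>y\}\le2\exp\big\{-c\min(y^2/\|\Gamma'\|_F^2,\ y/\|\Gamma'\|)\big\}.
$$
Take $x=\omega-\omega'$ for independent uniform sign vectors. Then $\mathbb Ex^\top\Gamma'x\ge N$, so $x^\top\Gamma x\ge N/2$ except with probability $2\exp(-cN/M)$.

By a union bound and (5), there are $\exp(c'N/M)$ laws at mutual squared distance at least $c\sigma/K\asymp2^{-M(\beta+\bar q)}$. Moreover, $N\asymp2^{M(k+\bar q)}$. Perform the postponed division, and take the largest $M$ for which the squared separation exceeds $4\epsilon$. This gives $H(\epsilon)=\widetilde\Omega(\epsilon^{-\alpha(k,\beta)})$. ∎

### S.5 Proof of Theorem 2

We may assume that $2\le S\le\epsilon^{-\alpha}$. A network of size $S$ uses at most $S$ noise variables, and we relabel them as the first $S$. After unused units are deleted, there are at most $\exp(CS\log S)$ wirings.

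For each wiring, each output coordinate ranges over a class of pseudo-dimension $V\le CSD\log S$ (Bartlett et al., 2019). Under any probability measure, a uniformly bounded class of pseudo-dimension $V$ has $L^1$ covering number at most $(C/\epsilon)^{CV}$ at radius $\epsilon/(2r)$ (Haussler, 1995). Apply this under the product of the uniform design and the noise law.

By (3), all the network laws lie within squared distance $\epsilon$ of a family of log-cardinality at most $CSD\log S\log(1/\epsilon)$. That family is $4\epsilon$-accurate under the uniform design, and Theorem 1 applies. ∎

### S.6 Proof of Theorem 3

**The belt.** A function in $\mathcal H^{\beta_s}$ on $[0,1]^p$ can be approximated uniformly within $\epsilon$ by a fully connected ReLU network of width $\widetilde O(\epsilon^{-p/(2\beta_s)})$ and depth $\widetilde O(1)$ (Jiao et al., 2023, Corollary 3.1). Fix such a network, clipped to $[0,1]^d$, for each member of the net in Section S.4. These networks have size $\widetilde O(\epsilon^{-p/\beta_s})$ and contribute error $O(\epsilon)$. It remains to generate $P_z=\mathrm{Law}\,g(z,\eta)$ under an arbitrary design on $[0,1]^k$.

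**From circuits to networks.** Let $\epsilon'\asymp\epsilon^{1/(\beta\wedge1)}$ be a power of two. It suffices to build a Boolean circuit of depth $\widetilde O(1)$ that reads $\widetilde O(1)$ fair bits and a point of the grid $\epsilon'\mathbb Z^k\cap[0,1)^k$, and that can be made accurate under any design on this grid. The target will enter only through constant bits, called *tables*. So the wiring is fixed, and there are finitely many weight settings.

To justify this reduction, note that $1-\mathrm{ReLU}(a+b-1)$ is a NAND gate. Carrying values forward between layers costs only a factor equal to the depth. Binary digits of a real input are extracted by iterating $v\mapsto2v-\mathbf 1\{v\ge1/2\}$, with a steep ramp in place of the indicator. This is exact outside a prescribed small neighborhood of the relevant dyadic points.

The noise input thus supplies the fair bits, except with probability $\epsilon$. Use some of them to form $\vartheta$, uniform on $\{0,\epsilon,\dots,1-\epsilon\}$, and digitize $(1-\epsilon')z_j+\epsilon'\vartheta$ for each $j$. For every $z$, at most $2k$ values of $\vartheta$ make this fail. Choose the tables for the law of the resulting grid point, and clip the output to a fixed bounded cube. By (3) and convexity, the failures and the rounding of $z$ add error $O(\epsilon)$.

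Arithmetic on $\widetilde O(1)$ bits takes $\widetilde O(1)$ gates. Table look-ups, sums and prefix sums take nearly linear size and polylogarithmic depth.

**Part 1.** We need to evaluate the base law in case (b). Let $\pi_c$ be the polynomial in $q$ variables, of fixed degree, with coefficient vector $c$. Let $c$ range over a fixed bounded box in $\mathbb R^{n_c}$.

**Lemma S.1.** *There is a circuit of size $O(\epsilon^{-\gamma})$ and depth $\widetilde O(1)$ that maps a vector $c$, given exactly by $O(\log(1/\epsilon))$ bits, to a number $\widehat V(c)$ with*
$$
\mathbb P\{\pi_c(\eta)\le0\}-\epsilon\le\widehat V(c)\le\mathbb P\{\pi_c(\eta)\le\epsilon\}+\epsilon.
$$

*Proof.* The function $V(c)=\mathbb P\{\pi_c(\eta)\le0\}$ is the volume of the fibers of a semialgebraic set. It is therefore a polynomial in globally subanalytic functions and their logarithms (Comte, Lion and Rolin, 2000). So it is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ (van den Dries and Miller, 1994). For every integer $b\ge1$, a bounded definable set of dimension $n_c$ is a finite union of images of $C^b$ maps on $(0,1)^{n_c}$ with bounded derivatives up to order $b$ (Pila and Wilkie, 2006, Theorem 2.3).

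Apply this to the graph of $V$. Subdivide the domains, take Taylor polynomials, and round their coefficients. We obtain $O(\epsilon^{-2n_c/b})$ polynomial maps $(\Psi,\psi):[0,1]^{n_c}\to\mathbb R^{n_c}\times\mathbb R$ of degree less than $b$. The union of their images is within Hausdorff distance $\epsilon^2$ of the graph.

For each map, consider the statement that some $x\in[0,1]^{n_c}$ satisfies $\|\Psi(x)-c\|\le\epsilon^2$ and $\psi(x)\ge v$. By quantifier elimination, this is a fixed Boolean combination of sign conditions on integer polynomials in $c$, $v$, $\epsilon$ and the coefficients of the map. So $\widetilde O(1)$ gates decide it.

By bisection, find the largest multiple $v$ of $\epsilon/2$ for which the statement holds for some map, and output it. It is at least $V(c)-\epsilon$. It is at most $V(c')+\epsilon^2$ for some $c'$ with $\|c'-c\|\le2\epsilon^2$. On the unit cube, $\pi_{c'}\le0$ implies $\pi_c\le\epsilon$ when $\epsilon$ is small. Take $b$ large. ∎

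Let $y_j=(j-J/2)\epsilon$, where $J\asymp1/\epsilon$ is a power of two such that $(y_0,y_J)$ contains all the supports in (4) and that of $P_z$. Put
$$
F_z(j)=P_z((-\infty,y_j]),\qquad\widetilde F_z(j)=\widetilde P_z((-\infty,y_j]).
$$
Rounding responses up to the grid moves $P_z$, and each of the $O(l_1)$ probability measures in (4), by $O(\sqrt\epsilon)$. By Proposition 1, $\epsilon\sum_j\{\widetilde F_z(j)-F_z(j)\}^2$ is therefore $\widetilde O(\epsilon)$ on average over the design.

A circuit of size $O(\epsilon^{-\alpha(k,\beta)-\gamma})$ approximates $\widetilde F_z(j)$, after adjusting $\gamma$. For each drawn function, it looks up the piece containing $z$, evaluates it, and compares the value with $y_j$. It handles the base law as follows.

- In case (a), the base law is a point mass at zero.
- In case (b), it applies Lemma S.1 on each of the $2^{l_0q}$ noise cubes, rescaled to the unit cube, and averages the results.
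- In case (c), it looks up a piecewise Taylor polynomial of the base distribution function, constructed as in Section S.1.

In each case, the error at $y_j$ is at most $C\epsilon+P_z^0((y_j,y_{j+1}])$. The sum of its squares, multiplied by $\epsilon$, is $O(\epsilon)$.

Round the result to a multiple of $\epsilon$, set it to 0 for $j\le0$ and to 1 for $j\ge J$, and call it $\widehat F_z$. The search of Section 3.2 then needs $\log_2(2J)$ successive evaluations and $O(\log(1/\epsilon))$ fair bits. Let the circuit return $y_j$ when the search returns $j$. By Proposition 2, its error is $\widetilde O(\epsilon)$.

**Part 2.** For $0\le l\le L$, draw $K_l=\sigma_l/\epsilon$ independent copies of $g(\cdot,\eta)$. Store each within uniform accuracy $\tau_l$, as a rounded piecewise polynomial on $O(\tau_l^{-k/\beta})$ dyadic cubes. Apply Proposition 3 at each $z$, integrate over the design, and fix draws whose error is $\widetilde O(\epsilon)$.

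The table at level $l$ has one row of $\widetilde O(K_l)$ bits for each cube. Its total length is
$$
\widetilde O\big(\sigma_l^{1-k/(2\beta)}\epsilon^{-1-k/(2\beta)}\big)=\widetilde O\big(\epsilon^{-\{2\vee(k/\beta)\}}\big),
$$
as one checks at the endpoints $\sigma_l=1$ and $\sigma_l=\epsilon$. Choose $W=\widetilde O(\epsilon^{-\{1\vee k/(2\beta)\}})$ so that every row has at most $W$ bits and every table has at most $W^2$ bits.

Group the rows of a table into $O(W)$ blocks of at most $W$ bits. The network computes the indicator vector of the block needed at $z$. One linear layer, whose weights are the table, outputs this block. A multiplexer then selects the row.

The network now evaluates the $O(1/\epsilon)$ stored functions and runs the chain. Each step consists of counting the points in the current cell and selecting one by prefix sums. Each random choice is implemented within total variation $\epsilon^2$ using $O(\log(1/\epsilon))$ bits. All of this takes width $\widetilde O(W)$ and depth $\widetilde O(1)$. A fully connected network of this shape has $\widetilde O(W^2)$ parameters. Finally, $2\vee(k/\beta)=2\vee\alpha(k,\beta)$, because $\alpha(k,\beta)<1$ when $\beta>k$. ∎

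### S.7 Proofs of the Corollaries

*Corollary 1.* For $\beta>k$,
$$
\alpha(k,\beta)=\frac{k+q}{\beta+q}\wedge\Big(1+\frac{1-k/\beta}{k+r}\Big)^{-1}.
$$
Both expressions equal 1 at $\beta=k$. Hence $\alpha(k,\beta)$ is strictly increasing in $k$ and decreasing in $\beta$, which gives $\alpha(d,\beta_h\vee1)<\alpha_g$. Also, $p/\beta_s\le p/\beta_g\le\alpha_g$. The first of these is an equality exactly when $\beta_s\le\beta_h$, and the second exactly when $\beta_g\le p$. ∎

*Corollary 2.* The energy score of $Q$ at $y$ is $\frac12\|Q-\delta_y\|_e^2$. So the excess loss is at most $C\|Q_x-P_x\|_e$ in absolute value, and its second moment is at most a constant times its mean. Write $A=1+\log|\mathcal N_\epsilon|$. By Bernstein's inequality and a union bound, a selection whose empirical score is within $\Delta$ of the minimum has expected excess risk $O(\epsilon+A/n+\mathbb E\Delta)$.

Given the data, the simulated objective is unbiased for the empirical score. Changing one of the $nm$ noise draws changes it by $O(1/(nm))$. The bounded differences inequality and a union bound give $\mathbb E\Delta\le C\sqrt{A/(nm)}\le CA/n$. Substitute $A=O(\epsilon^{-\alpha-\gamma})$. ∎
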